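# Rejection Saves a Logarithm: The Price of Adversarial Robustness in Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary VC classes are now known to be robustly learnable at the usual PAC rates, whatever the adversary. We determine how the adversary affects the sample complexity of learnable *multiclass* classes under two standard relaxations, rejection and tolerance. Suppose a class has Natarajan dimension $N$ and a symmetric adversary has $M$ perturbations per input. At fixed accuracy, robust learning with rejection needs only $O(N\log\log M)$ examples beyond ordinary PAC learning. This is optimal, even for classes of DS dimension $N$. In a metric space of doubling dimension $d$, the extra cost without rejection is $O(N\log d)$ once the data's margin exceeds twice the attack radius by a constant factor. No constant margin brings this cost below $\Omega(N\log d/\log\log d)$.

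## 1 Introduction

A central question in the theory of adversarial robustness is how many more examples a robust learner needs than an ordinary one. For binary labels, there have been two kinds of bounds. The first kind depends on the size of the attack. It includes bounds for adversaries with $M$ choices (Attias et al., 2022), and bounds linear in the dimension $d$ for learning with *tolerance*, where the comparator must withstand a larger radius than the learner (Ashtiani et al., 2023). The second kind holds for every adversary. These bounds were initially exponential in the VC dimension (Montasser et al., 2019) and are now linear (Montasser, 2026; Hanneke & Shaeiri, 2026). For binary classes, then, neither $M$ nor $d$ needs to appear.

This leaves the multiclass question open. Multiclass learnability is governed by the DS dimension, and a learnable class need not satisfy uniform convergence (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). **For an arbitrary learnable class, can rejection or tolerance remove the dependence on the size of the attack? If not, what is the right dependence?**

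We show that the dependence cannot be removed, but that it is exponentially smaller than a direct counting argument gives. With rejection it is exactly $\log\log M$. With any fixed tolerance ratio above two it is $(\log d)^{1-o(1)}$, and for ratios strictly between two and four it is exactly $\log d$.

**Table 1. Worst-case dependence of the sample complexity on the attack**, at fixed accuracy. The tolerance ratio $\kappa$ is constant, and $d$ is the doubling dimension.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Binary, tolerance (Ashtiani et al., 2023) | $\tilde O(d)$ | – |
| Binary, any adversary (Montasser, 2026; Hanneke & Shaeiri, 2026) | $O(1)$ | – |
| Multiclass, rejection (Theorems 4.1, 4.2) | $O(\log\log M)$ | $\Omega(\log\log M)$ |
| Multiclass, $2<\kappa<4$ (Theorems 4.3, 4.4) | $O(\log d)$ | $\Omega(\log d)$ |
| Multiclass, $\kappa\ge4$ (Theorems 4.3, 4.4) | $O(\log d)$ | $\Omega(\log d/\log\log d)$ |

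Section 2 discusses earlier work and Section 3 fixes the settings. Section 4 states the results and outlines their proofs, and Section 5 describes the learner. Complete proofs are in Appendix A, and the remaining gaps are listed in Appendix B.

## 2 Related Work

Robust PAC learning has mostly been studied for binary labels. Attias et al. (2022) give multiclass bounds in terms of the graph dimension, which can be infinite for learnable classes. Montasser et al. (2022) characterize binary robust learnability through a global one-inclusion graph. Our learner uses a version of that graph.

Tramèr (2022) showed that detecting attacks of radius $2r$ is equivalent to classifying under attacks of radius $r$. Palumbo et al. (2024) use his reduction to prove transductive sample complexity bounds. They also formulate the PAC model with rejection that we extend to many labels. Tolerance was introduced by Ashtiani et al. (2023) and developed by Bhattacharjee et al. (2023) and Ashtiani et al. (2025), all for binary classes. We pass from rejection to tolerance by applying Tramèr's decoding on a net.

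From multiclass learning we use menus and pseudo-cubes (Brukhim et al., 2022), and the device of giving each hypothesis a private label (Pabbaraju, 2024). Brukhim et al. separate the Natarajan and DS dimensions using coset complexes without squares. Constantinescu et al. (2019) prove a doubly logarithmic dimension bound for related complexes. Our upper bound also borrows the telescoping argument behind pinning lemmas (Montanari, 2008) and the sorted sweep used to find monotone trails (Graham & Kleitman, 1973). Our lower bounds use mod-2 homology covers, as in Arzhantseva et al. (2012), and a compressed form of them.

## 3 Preliminaries

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, with $\mathcal Y$ countable. We also take $\mathcal X$ countable, except in the metric setting. Logarithms are to base 2. Learners may be randomized and improper.

A *box* on a set of coordinates is a product of two-element label sets. A *pseudo-cube* is a finite nonempty set of vectors in which every vector has, for every coordinate, a neighbor that differs in exactly that coordinate. The *Natarajan dimension* of a family is the largest number of coordinates on which its projection contains a box. The *DS dimension* is defined in the same way with pseudo-cubes, so it is at least the Natarajan dimension.

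**Lemma 3.1** (Natarajan, 1989; Haussler & Long, 1995). *If $F\subseteq\Lambda_1\times\dots\times\Lambda_s$ has Natarajan dimension at most $u$, and every $|\Lambda_i|\le k$, then $|F|\le\sum_{j\le u}\binom sj k^{2j}$.*

In each setting below, the sample complexity is the least number of i.i.d. examples with which some learner has expected risk at most $\varepsilon$ on every allowed distribution.

**Standard learning.** The distribution is realizable by $\mathcal H$ and the loss is the 0-1 loss. We write $m_{\rm std}(\varepsilon)$. A class of DS dimension $D$ has $m_{\rm std}(\varepsilon)=\tilde O(D^{3/2}/\varepsilon)$ (Brukhim et al., 2022).

**Rejection.** A perturbation map $\mathcal U$ satisfies $x\in\mathcal U(x)$ and is symmetric: $z\in\mathcal U(x)$ if and only if $x\in\mathcal U(z)$. A hypothesis *robustly realizes* $(x,y)$ if it equals $y$ throughout $\mathcal U(x)$. A distribution is allowed if some $h\in\mathcal H$ robustly realizes almost every example. The learner outputs $g:\mathcal X\to\mathcal Y\cup\{\perp\}$, whose loss is
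$$\mathbf 1\big\{g(x)\ne y\ \text{ or }\ \exists z\in\mathcal U(x):\ g(z)\notin\{y,\perp\}\big\}.$$
We write $m_{\rm rej}(\varepsilon)$. Examples $(x,y)$ and $(x',y')$ *conflict* if $x'\in\mathcal U(x)$ and $y\ne y'$. No $g$ has zero loss on two conflicting examples.

**Tolerance.** Here $\mathcal X$ is a metric space, with an attack radius $r$ and a ratio $\kappa\ge1$. A distribution is allowed if it is robustly realizable for closed balls of radius $\kappa r$. The learner may not reject. It errs on $(x,y)$ unless its classifier equals $y$ throughout the closed ball of radius $r$ about $x$. We write $m_{\rm tol}(\varepsilon)$.

The space has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half the radius. Every norm on $\mathbb R^d$ has doubling dimension $O(d)$.

## 4 Theoretical Analysis

Throughout, $C$ denotes an absolute constant.

**Theorem 4.1.** *Let $\mathcal H$ have Natarajan dimension at most $N$, where $N\ge1$. Let $|\mathcal U(x)|\le M$ for all $x$, where $M\ge4$. For $\varepsilon\le1/2$,*
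$$m_{\rm rej}(\varepsilon)\le m_{\rm std}(\varepsilon/2)+\frac{CN}{\varepsilon}\Big(\log\log M+\log\frac1\varepsilon\Big).$$
*If instead $|\mathcal Y|\le k$, where $k\ge4$, then for every perturbation map,*
$$m_{\rm rej}(\varepsilon)\le\frac{CN}{\varepsilon}\Big(\log\log k+\log\frac1\varepsilon\Big).$$

**Theorem 4.2.** *There are constants $c,M_0>0$ with the following property. For all $N\ge9$ and $M\ge M_0$, there are a finite class of DS dimension at most $N$ and a perturbation map with $|\mathcal U(x)|\le M$ such that, for all $\varepsilon\le1/8$,*
$$m_{\rm rej}(\varepsilon)\ge \frac{cN\log\log M}{\varepsilon}.$$

The standard sample complexity of these classes is bounded independently of $M$. So the dependence on $M$ in Theorem 4.1 is caused by robustness, and it is optimal.

The second bound in Theorem 4.1 also applies with $\mathcal U(x)=\{x\}$. There it replaces the factor $\log k$ in the classical Natarajan bounds for ordinary multiclass learning by $\log\log k$.

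**Theorem 4.3.** *Let $\mathcal X$ have doubling dimension at most $d$, where $d\ge2$. Let $\kappa\ge2+\gamma$ with $0<\gamma\le1$. For $N$ and $\varepsilon$ as in Theorem 4.1,*
$$m_{\rm tol}(\varepsilon)\le m_{\rm std}(\varepsilon/2)+\frac{CN}{\varepsilon}\Big(\log d+\log\log\frac4\gamma+\log\frac1\varepsilon\Big).$$

**Theorem 4.4.** *Fix $\kappa\ge1$. There are $c,N_0,d_0>0$, depending only on $\kappa$, such that the following hold for $d\ge d_0$ and $\varepsilon\le1/8$.*

*(a) For every $N\ge N_0$, some class of DS dimension at most $N$, on a finite metric space of doubling dimension at most $d$, has*
$$m_{\rm tol}(\varepsilon)\ge\frac{cN}{\varepsilon}\cdot\begin{cases}d^{\,c}&\kappa<2,\\ \log d&2\le\kappa<4,\\ \log d/\log\log d&\kappa\ge4.\end{cases}$$

*(b) Some class of DS dimension at most $2$ on Euclidean $\mathbb R^d$ has*
$$m_{\rm tol}(\varepsilon)\ge \frac{c\log\log d}{\varepsilon\log\log\log d}.$$

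We have not optimized the case $\kappa<2$. It serves only to show that the constant $2$ in Theorem 4.3 cannot be lowered.

**Proof Sketch.** By linear programming duality, the obstacle to learning is a distribution on realizable samples in which many examples can be swapped for conflicting ones without changing the distribution.

Start from one sample and swap several examples in turn, each at most once. A hypothesis that robustly realizes the final sample assigns the *new* labels to the *original* inputs. All outcomes are therefore labelings of one fixed set of points. Counting them with Lemma 3.1 gives a factor $\log M$.

To save a logarithm, we track how many bits are needed to describe the new label of a swap, given some of the other examples. If this number stayed roughly constant while we revealed a block with many more than $N$ swaps, the outcomes would contain too large a box. So it typically halves with each block, and $O(\log\log M)$ blocks suffice. Different swaps can need very different numbers of bits, so we perform them in decreasing order of that number.

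For the lower bounds, we build samples in which the old and new labels of a swap identify the entire sample. The last swap then reveals all earlier ones, which keeps the DS dimension bounded. Cosets in an affine group achieve this with doubly exponentially many labels.

## 5 Learning by Rejection

A *menu* of size $k$ assigns to each $z$ a set $\mu(z)$ of at most $k$ labels. An example $(x,y)$ is *admissible* if $y\in\mu(z)$ for every $z\in\mathcal U(x)$. Two robustly realizable $n$-tuples are *$i$-adjacent* if they agree outside position $i$, and their $i$th entries are admissible and conflict.

**Proposition 5.1.** *Let $\mathcal H$ have Natarajan dimension at most $N$, let $n\ge N\ge1$, and fix a menu of size $k\ge4$. One can assign to each robustly realizable $n$-tuple $w$ a set $\Delta(w)\subseteq[n]$ with*
$$|\Delta(w)|\le\rho^*:=CN\big(\log\log k+\log(2n/N)\big),$$
*so that $i\in\Delta(w)\cup\Delta(w')$ whenever $w$ and $w'$ are $i$-adjacent.*

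The learner has two steps.

**Step (1).** Train a standard learner to expected error $\varepsilon/2$, obtaining $f$. Set $\mu(z)=\{f(x):x\in\mathcal U(z)\}$. For the second bound in Theorem 4.1, skip the training and set $\mu(z)=\mathcal Y$.

**Step (2).** Draw $n-1$ fresh examples and a uniform position $i\in[n]$. *Accept* an example $(x,y)$ if it is admissible and inserting it at position $i$ gives a robustly realizable tuple $w$ with $i\notin\Delta(w)$. Output $g(x)=y$ for every accepted $(x,y)$, and $\perp$ elsewhere.

## 6 Conclusion

Unlike binary classes, learnable multiclass classes pay for the size of the attack, even with rejection or any constant tolerance. With rejection, the price is $\Theta(\log\log M)$. The main remaining question is the exact dependence on dimension for specific norms.

## References

- Arzhantseva, G., Guentner, E., and Špakula, J. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.
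- Ashtiani, H., Pathak, V., and Urner, R. Adversarially robust learning with tolerance. *ALT*, 2023.
- Ashtiani, H., Pathak, V., and Urner, R. Simplifying adversarially robust PAC learning with tolerance. arXiv:2502.07232, 2025.
- Attias, I., Kontorovich, A., and Mansour, Y. Improved generalization bounds for adversarially robust learning. *JMLR*, 2022.
- Bhattacharjee, R., Hopkins, M., Kumar, A., Yu, H., and Chaudhuri, K. Robust empirical risk minimization with tolerance. *ALT*, 2023.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.
- Constantinescu, A., Kahle, T., and Varbaro, M. Linear syzygies, hyperbolic Coxeter groups and regularity. *Compositio Mathematica*, 2019.
- Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
- Graham, R. and Kleitman, D. Increasing paths in edge ordered graphs. *Periodica Mathematica Hungarica*, 1973.
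- Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Haussler, D. and Long, P. A generalization of Sauer's lemma. *JCTA*, 1995.
- Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- Montasser, O., Hanneke, S., and Srebro, N. Adversarially robust learning: A generic minimax optimal learner and characterization. *NeurIPS*, 2022.
- Natarajan, B. On learning sets and functions. *Machine Learning*, 1989.
- Pabbaraju, C. Multiclass learnability does not imply sample compression. *ALT*, 2024.
- Palumbo, N., Guo, Y., Wu, X., Chen, J., Liang, Y., and Jha, S. Two heads are actually better than one: Towards better adversarial robustness via transduction and rejection. *ICML*, 2024.
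- Tramèr, F. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

# Appendix

## A Proof Details

### A.1 The Density of a Swap System

**Definition A.1.** A *swap system* consists of a finite set $\Omega$ of states with the uniform measure, maps $e_i=(x_i,y_i):\Omega\to\mathcal X\times\mathcal Y$, and involutions $\sigma_i$ of $\Omega$, for $i\in[n]$, such that:

1. every tuple $(e_1(\omega),\dots,e_n(\omega))$ is robustly realizable;
2. $e_j\circ\sigma_i=e_j$ for $j\ne i$;
3. if $\sigma_i\omega\ne\omega$, then $e_i(\omega)$ and $e_i(\sigma_i\omega)$ are admissible and conflict.

In case 3 we call $\omega$ *$i$-active* and call $\{\omega,\sigma_i\omega\}$ an *$i$-edge*. Let $p_i$ be the probability that a state is $i$-active. The *density* is $\rho=\sum_ip_i$.

We will use the following observation twice.

> **(O)** Fix a state $\omega_0$ and a set $I\subseteq[n]$. Consider the states $\omega$ such that, for every $i\in I$, the example $e_i(\omega)$ equals or conflicts with $e_i(\omega_0)$. Their vectors $(y_i(\omega))_{i\in I}$ form a family of Natarajan dimension at most $N$.

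Indeed, $x_i(\omega_0)\in\mathcal U(x_i(\omega))$ for $i\in I$. So any $h$ that robustly realizes the tuple of $\omega$ has $h(x_i(\omega_0))=y_i(\omega)$.

**Theorem A.2.** *Under the hypotheses of Proposition 5.1, every swap system has density at most $\rho^*$.*

*Proof.* We may assume $\rho\ge N$. Set
$$L=\lceil\log\log k\rceil,\qquad R=2L+\lceil\log(en/N)\rceil,\qquad\lambda_j=10R\cdot2^j.$$
We show that $\rho=O(NR)$. Fix times $t_1,\dots,t_n\in[2R]$, which we will choose at random in Step 4.

**Levels and heights.** For $0\le r\le R$, let $\mathcal F_{i,r}$ be the $\sigma$-algebra generated by $e_i$ and all $e_l$ with $t_l\le r$. It does not depend on $t_i$. Put $y_i'=y_i\circ\sigma_i$, and define the $\mathcal F_{i,r}$-measurable lists
$$\Lambda^j_{i,r}=\big\{y:\ \Pr[y_i'=y\mid\mathcal F_{i,r'}]\ge2^{-\lambda_{j+1}}\text{ for some }r'\le r\big\}\quad(0\le j<L),\qquad\Lambda^L_{i,r}=\mu(x_i).$$
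For all $0\le j\le L$,
$$|\Lambda^j_{i,r}|+1\le(R+1)2^{2\lambda_j}+1\le2^{3\lambda_j}.\tag{1}$$

The *level* of an $i$-active state at time $r$ is the least $j$ with $y_i'\in\Lambda^j_{i,r}$. It exists by admissibility, and it is nonincreasing in $r$. If the level is $j\ge1$, then the value of $y_i'$ has conditional probability less than $2^{-\lambda_j}$ given $\mathcal F_{i,r}$.

The *height* of an $i$-edge at time $r$ is the larger of the levels of its two ends.

**Step 1: Edges of height zero.** Let $a_i$ be the probability of lying on an $i$-edge of height $0$ at time $R$. We claim that
$$a:=\sum_{i:\,t_i>R}a_i\le122NR.\tag{2}$$

The edges counted here form a graph on $\Omega$ of average degree $a$. It has a nonempty subgraph of minimum degree at least $a/2$. Starting from a vertex $\omega_0$ of this subgraph, build a binary tree of depth $\lceil a/2\rceil$ as follows. At each node, choose a subgraph edge at the current state whose index has not yet been chosen on this branch. One child follows the edge and the other stays.

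Different leaves give different vectors $(y_i)_{t_i>R}$. Coordinates with $t_l\le R$ never change, and every other coordinate changes at most once. So the $i$th entry always lies in $\Lambda^0_{i,R}(\omega_0)\cup\{y_i(\omega_0)\}$. By (O), (1) and Lemma 3.1,
$$2^{a/2}\le(en/N)^N2^{6\lambda_0N}\le2^{61NR}.$$
This proves (2).

**Step 2: Many other edges are stable.** The *type* $\tau_i$ of an $i$-active state is the sequence of heights of its edge at times $0,\dots,R$. Inactive states receive a separate type. The sequences are nonincreasing, so there are at most $2^{R+L+1}\le2^{2R}$ active types.

Let $q_{i,r}(\tau)=\Pr[\tau_i=\tau\mid\mathcal F_{i,r}]$. For fixed $i$, write $Q_r=q_{i,r}(\tau_i)>0$, and let $A$ be the indicator of being $i$-active. For $r<R$, call an $i$-active state *wild at $r$* if $Q_{r+1}>2^{32}Q_r$.

Conditioning on $\mathcal F_{i,0}$ and on $\mathcal F_{i,r+1}$, respectively, gives
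$$\mathbb E[A/Q_0]\le2^{2R},\qquad\mathbb E[AQ_r/Q_{r+1}]\le\mathbb E\sum_{\tau\text{ active}}q_{i,r}(\tau)=p_i.$$
By telescoping and the inequality $\log^+u\le u$,
$$\sum_{r<R}\log^+\frac{Q_{r+1}}{Q_r}\le\log\frac1{Q_0}+\sum_{r<R}\frac{Q_r}{Q_{r+1}}.$$
Multiply by $A$, take expectations and apply Jensen's inequality:
$$32\sum_{r<R}\Pr[i\text{-active and wild at }r]\le p_i\big(3R+\log(1/p_i)\big).$$
Also $\sum_ip_i\log(1/p_i)\le\rho\log(n/\rho)\le R\rho$. So the probabilities of being wild, summed over $i$ and $r$, total at most $R\rho/8$.

Call an edge *stable at $r$* if it has the same positive height at times $r$ and $r+1$, and neither end is wild at $r$. Let $b_{i,r}$ be the probability of lying on an $i$-edge that is stable at $r$. An edge with positive final height keeps its height in at least $R-L\ge R/2$ of the $R$ time steps. Excluding the edges with a wild end costs at most twice the wild mass. Therefore
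$$\sum_{i}\sum_{r<R}b_{i,r}\ge\frac R2\Big(\rho-\sum_ia_i\Big)-\frac{R\rho}4.\tag{3}$$

**Step 3: One block has few stable edges.** Fix $r<R$ and let $B=\{i:t_i=r+1\}$. Put $\theta=2^{-35}$ and $s=25N$. We claim that
$$b:=\sum_{i\in B}b_{i,r}<8s/\theta.\tag{4}$$
Suppose otherwise.

*The sweep.* Start from a uniform state and run phases $j=L,L-1,\dots,1$. Phase $j$ has one step $(i,j)$ for each $i\in B$, in a fixed order. That step does the following:

- It resamples the state uniformly, keeping all $e_l$ with $t_l\le r+1$ fixed.
- If the resulting state lies on an $i$-edge that is stable at $r$ with height $j$, it *jumps* across that edge with probability $\theta$.

Both operations preserve the uniform distribution, so the expected number of jumps is $\theta b$.

Call a jump in phase $j$ *marked* if its departure state has level $j$ at time $r+1$. That state then also has level $j$ at time $r$, since levels are nonincreasing and bounded by the height. At least one end of each stable edge qualifies. So the expected number of marked jumps is at least $\theta b/2$.

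*Few coordinates jump twice.* For $i\in B$, the resampling is uniform on an atom of $\mathcal F_{i,r+1}$. A departure state is not wild. Hence, given the past, step $(i,j)$ jumps with probability at most
$$\theta\cdot2^{32}\sum_{\tau}q_{i,r}(\tau)=\frac18\sum_{\tau}q_{i,r}(\tau),$$
where $\tau$ ranges over the active types with height $j$ at time $r$. The distribution $q_{i,r}$ depends only on $e_i$ and on coordinates that the sweep never changes, so it is constant between jumps of $i$. Summing over $j$ shows that, after any jump of $i$, the probability of another jump of $i$ is at most $1/8$.

Thus at most $\theta b/8$ jumps, in expectation, are followed by another jump of the same coordinate. Equally many are preceded by one. Call a jump *solitary* if it is the only jump of its coordinate. The expected number of marked solitary jumps is at least $\theta b/4\ge2s$. There are never more than $n$ of them, so there are at least $s$ with probability at least $s/n\ge2^{-R}$.

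*Fixing a schedule.* A *schedule* is a set of $s$ steps with distinct coordinates. There are at most $\binom nsL^s\le2^{2Rs}$ schedules. A run *succeeds* for a schedule if every scheduled step is a marked solitary jump. By averaging, we can fix a schedule and a starting state $\omega_0$ with success probability $p\ge2^{-3Rs}$.

Let $s_j$ be the number of scheduled steps in phase $j$. In a successful run, the new label at a scheduled step $(i,j)$ lies in the fixed list $\Lambda^j_{i,r}(\omega_0)$. By (O), applied to the final states, the vectors of new labels from successful runs have Natarajan dimension at most $N$. We will find a larger box among them.

Given the past, a step in phase $j$ is a marked jump to a prescribed label with probability at most $2^{-\lambda_j}$. So, given the run before phase $j$,
$$\Pr[\text{all scheduled steps of phase }j\text{ are marked jumps to prescribed labels}]\le2^{-s_j\lambda_j}.\tag{5}$$

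*Building the box.* Put $c_0=0$. For $j=1,\dots,L$, let $d_j$ be the least nonnegative integer such that
$$c_j:=c_{j-1}+s_j+6\lambda_jd_j\ \ge\ s_j\lambda_j-4Rs.\tag{6}$$
A *$j$-history* is a run up to the start of phase $j$, and a $0$-history is a complete run. Call a $j$-history *good* if its conditional success probability is at least $2^{j-L}p$.

We prove the following by induction on $j$. For every good $j$-history, a projection of the label vectors of its successful continuations contains a box with exactly $d_l$ scheduled coordinates from each phase $l\le j$.

For $j=0$, take the empty box. For $j\ge1$, the good $(j-1)$-histories that extend a given good $j$-history have conditional probability at least $2^{j-1-L}p\ge2^{-4Rs}$. Each has a box by induction. By (1), the number of possible boxes is at most
$$\prod_{l<j}2^{s_l+6\lambda_ld_l}=2^{c_{j-1}}.$$
So some set of these extensions, of conditional probability at least $2^{-4Rs-c_{j-1}}$, shares a single box.

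Each of these extensions has a successful continuation. By (5), they exhibit at least $2^{s_j\lambda_j-4Rs-c_{j-1}}$ different label vectors in phase $j$. If these vectors have Natarajan dimension $u$, then Lemma 3.1 bounds their number by $2^{s_j+6\lambda_ju}$. Hence $u\ge d_j$. The product of a $d_j$-coordinate box from phase $j$ with the shared box completes the induction.

The initial history is good, so $\sum_jd_j\le N$. Now divide (6) by $\lambda_j$ and sum over $j$:
$$s\le6\sum_{l\le j}2^{l-j}d_l+(s+4Rs)\sum_{j\ge1}\frac1{\lambda_j}\le12N+\frac s2.$$
This contradicts $s=25N$ and proves (4).

**Step 4: Averaging.** Choose the $t_i$ independently and uniformly from $[2R]$. Neither $a_i$ nor $b_{i,r}$ depends on $t_i$. So (2) and (4) give
$$\mathbb E\sum_ia_i\le244NR,\qquad\mathbb E\sum_{i}\sum_{r<R}b_{i,r}\le2R^2\cdot\frac{200N}\theta.$$
Substituting into (3) gives $\rho\le(488+1600/\theta)NR$. ∎

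### A.2 Rejection: Upper Bound

**Proof of Proposition 5.1.** Each $\Delta(w)$ has finitely many possible values, and each constraint involves at most two tuples. By compactness, it suffices to treat a finite family of tuples.

Consider the linear program that minimizes $T$ over $c\ge0$, subject to
$$\sum_ic(w,i)\le T\ \text{ for all }w,\qquad c(w,i)+c(w',i)\ge1\ \text{ for }i\text{-adjacent }w,w'.$$
Its dual chooses a probability vector $\pi$ on tuples and weights $f_e\ge0$ on adjacent pairs. It maximizes $\sum_ef_e$, subject to the $i$-adjacent pairs containing $w$ having total weight at most $\pi(w)$, for every $w$ and $i$.

Take a rational dual optimum with common denominator $q$. Let $\Omega$ contain $q\pi(w)$ copies of each $w$. For each $i$-adjacent pair $e=\{w,w'\}$, let $\sigma_i$ match $qf_e$ copies of $w$ with $qf_e$ copies of $w'$. The dual constraints allow these matchings to be disjoint for each $i$. Let $\sigma_i$ fix the unmatched copies.

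This is a swap system of density $2\sum_ef_e=2T$. Theorem A.2 gives $2T\le\rho^*$. Take $\Delta(w)=\{i:c(w,i)\ge1/2\}$ for an optimal $c$. ∎

**Proof of Theorem 4.1.** Run the learner of Section 5. By Proposition 5.1, no two accepted examples conflict. So $g$ is well defined and has zero loss on every accepted example.

Condition on the menu. Inserting an independent test example at position $i$ gives an i.i.d. tuple $w$ that is independent of $i$ and almost surely robustly realizable. Hence the expected risk is at most
$$\Pr[\text{the test example is inadmissible}]+\rho^*/n.$$

By symmetry of $\mathcal U$, every example $(x,f(x))$ is admissible. So the first term has expectation at most $\varepsilon/2$, and it is zero when $\mu\equiv\mathcal Y$. The second term is at most $\varepsilon/2$ when $n$ is a sufficiently large constant times $(N/\varepsilon)(\log\log k+\log(1/\varepsilon))$. For the first bound in the theorem, the menu has size $k=M$. ∎

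### A.3 Tolerance: Upper Bound

**Proof of Theorem 4.3.** Put $\eta=\gamma r/3$. Let $\mathcal N$ be a maximal set of points at pairwise distances greater than $\eta$. It is countable by the doubling property. Fix an enumeration of it, and let $\nu(x)$ be the first net point within distance $\eta$ of $x$.

For $u\in\mathcal N$, let $\mathcal U(u)$ be the set of net points within distance $2r+2\eta$ of $u$. Covering by balls of radius $\eta/2$ gives
$$|\mathcal U(u)|\le2^{d\lceil\log(12/\gamma+4)\rceil}.$$
Since $2r+3\eta\le\kappa r$, the distribution of $(\nu(x),y)$ is robustly realizable for $\mathcal U$. Apply Theorem 4.1 to it, obtaining a selective classifier $g$ on $\mathcal N$ from the stated number of examples.

Now decode as in Tramèr (2022). On input $z$, output $g(u)$ for the first net point $u$ within distance $r+\eta$ of $z$ that $g$ does not reject. If there is none, output a fixed label.

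Suppose $g$ has zero loss on $(\nu(x),y)$, and $z$ is within distance $r$ of $x$. Then $\nu(x)$ is a candidate for $u$. Every candidate lies in $\mathcal U(\nu(x))$, so $g$ labels it $y$. The decoded classifier is therefore robustly correct on $(x,y)$. ∎

### A.4 Lower Bounds: Label Gadgets

**Definition A.3.** A *gadget* with $n$ colors consists of a finite nonempty set $W$, maps $y_1,\dots,y_n$ from $W$ to disjoint label sets, and involutions $\pi_1,\dots,\pi_n$ of $W$. Each $\pi_i$ always changes $y_i$ and preserves every other $y_j$.

An *edge of color $i$* is a pair $\{w,\pi_iw\}$. For $S\subseteq[n]$, let $\Gamma_S$ be the multigraph whose vertices are the patterns $y_S(w)=(y_i(w))_{i\in S}$. Every edge $\{w,\pi_iw\}$ with $i\in S$ joins $y_S(w)$ to $y_S(\pi_iw)$ in $\Gamma_S$.

The gadget has *depth $K$* if no $\Gamma_{\{i\}}$ has a cycle of length at most $2K$. Parallel edges count as a cycle of length two.

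**Lemma A.4.** *For $n\ge2$, there are gadgets of*

- *depth $0$ with $\log|W|=n$;*
- *depth $1$ with $\log|W|\le2\cdot3^n$;*
- *any fixed depth $K$ with $\log\log|W|=O_K(n\log n)$.*

*Proof.* For depth $0$, use the Boolean cube.

In the other cases, $W$ is a group with subgroups $H_i$ and involutions $g_i$, where $g_j\in H_i$ for $j\ne i$. Put $y_i(w)=(i,wH_i)$ and $\pi_iw=wg_i$. A cycle of length $q$ in $\Gamma_{\{i\}}$ gives a relation
$$g_ic_1g_ic_2\cdots g_ic_q=1,\qquad c_1,\dots,c_q\in H_i,\quad c_1,\dots,c_{q-1}\ne1.\tag{7}$$
Here $c_a\ne1$ because consecutive edges of the cycle are distinct. It suffices to exclude (7) for $1\le q\le2K$. The case $q=1$ also shows that $\pi_i$ changes $y_i$.

*Depth 1.* Let
$$A=\mathbb F_2[s_1,t_1,\dots,s_n,t_n]\,/\,(s_i^2,\ s_it_i,\ t_i^2:\ i\in[n]).$$
This algebra has dimension $3^n$. Let $A_i$ be the subalgebra that omits $s_i$ and $t_i$. Then $A$ is free over $A_i$ with basis $1,s_i,t_i$.

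Let $W$ be the group of invertible affine maps $x\mapsto ax+b$ over $A$, and let $H_i$ be the subgroup defined over $A_i$. Put $g_i(x)=(1+s_i)x+t_i$. This is an involution outside $H_i$, which excludes $q=1$.

Suppose that $c(x)=ax+b$ and $g_icg_i$ both lie in $H_i$. Setting $s_i=t_i=0$ is a homomorphism that fixes $H_i$ and sends $g_i$ to the identity. Hence $g_icg_i=c$, so $c$ commutes with $g_i$. Comparing constant terms gives $s_ib+t_i=at_i$. Thus $b=0$ and $a=1$, which excludes $q=2$.

*Depth $K\ge1$.* Let $\ell_1,\dots,\ell_n$ be the first $n$ primes greater than $2K(4K+3)$, and let $m=\prod_i\ell_i$. Then $\log m=O_K(n\log n)$. Take
$$W=\mathrm{SL}_2(\mathbb F_{2^m}),\qquad H_i=\mathrm{SL}_2(\mathbb F_{2^{m/\ell_i}}).$$
For an indeterminate $X$, put $u=(1,X)^\top$, $v=(X,1)^\top$ and $P(X)=uv^\top$. In characteristic two, $v^\top u=0$. Choose $\xi_i\in\mathbb F_{2^{\ell_i}}\setminus\mathbb F_2$ and set
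$$g_i=I+\xi_i^{4K+1}P(\xi_i).$$
This is an involution of determinant one.

For $c\in H_i$,
$$v^\top cu=c_{12}X^2+(c_{11}+c_{22})X+c_{21}.$$
This polynomial is zero only if $c$ is scalar, which forces $c=I$.

Given a relation (7), consider the polynomial matrix
$$(I+ZP)c_1\cdots(I+ZP)c_q-I.$$
Its $Z^q$ coefficient is $\big(\prod_{a<q}v^\top c_au\big)Pc_q$, which is nonzero. Its degree in $X$ is at most $4K$. So substituting $Z=X^{4K+1}$ leaves a nonzero polynomial matrix, of degree at most $2K(4K+3)$. But $\xi_i$ has degree $\ell_i$ over $\mathbb F_{2^{m/\ell_i}}$, so this matrix cannot vanish at $\xi_i$. This contradicts (7). ∎

**Lemma A.5.** *In a gadget of depth $K$, let $|S|=s\ge1$ and let $\Theta$ be a set of vertices of $\Gamma_S$. Let $F$ be a pseudo-cube of patterns, each joined to $\Theta$ by a path with at most $K$ edges of each color. Then $2^s\le(2s+1)|\Theta|$.*

*Proof.* Take $v\in F\setminus\Theta$ and such a path from some $u\in\Theta$ to $v$. Let $i$ be the color of its last edge. The path's edges of color $i$ form a trail of length at most $K$ from $u_i$ to $v_i$ in $\Gamma_{\{i\}}$. There are no cycles of length at most $2K$, so this trail is unique.

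Thus $(u,i,v_i)$ determines the last edge. It also determines $v$, since only one end of that edge has $i$th entry $v_i$. Writing $F_i$ for the set of $i$th entries in $F$, we obtain
$$|F|\le|\Theta|\Big(1+\sum_{i\in S}|F_i|\Big).$$

Fixing one entry of a pseudo-cube leaves a pseudo-cube on the other coordinates. By induction, $|F|\ge2^s$ and $|F_i|\le|F|/2^{s-1}$. Dividing the display by $|F|$ gives the claim. ∎

### A.5 Lower Bounds: From Gadgets to Learning Problems

**Lemma A.6.** *Suppose examples $e_i(\omega)$ and involutions $\sigma_i$, for $i\in[n]$, satisfy condition 2 of Definition A.1. Suppose that no predictor has zero loss on both $e_i(\omega)$ and $e_i(\sigma_i\omega)$. Suppose also that, for one fixed example $e_0$, every distribution on $\{e_0,e_1(\omega),\dots,e_n(\omega)\}$ is allowed, for every $\omega$. Then, for $\varepsilon\le1/8$, the sample complexity exceeds $n/(16\varepsilon)$.*

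*Proof.* Draw $\omega$ uniformly. Give each $e_i(\omega)$ mass $8\varepsilon/n$, and give the remaining mass to $e_0$. With at most $n/(16\varepsilon)$ examples, each index $i\ge1$ is unseen with probability at least $1/2$.

For any sequence of sampled indices that omits $i$, the states $\omega$ and $\sigma_i\omega$ give the same sample. So the average loss on the $i$th example is at least $1/2$. The expected risk, averaged over $\omega$, is therefore at least $2\varepsilon$. ∎

For $K\ge0$, let $s=s(K)$ be the least positive integer with
$$2^s>(2s+1)\big(2(K+1)s+1\big).\tag{8}$$
In particular, $s(1)=10$.

**Construction.** Fix a gadget of depth $K$, and put $q=2+2s(2K+1)$. For every $S\subseteq[n]$ of size $s$, choose a map $\beta_S$ from the vertices of $\Gamma_S$ to $\mathbb F_2^b$ such that no nonempty set of at most $q$ vertices has images summing to zero. By a union bound, a random map works with positive probability for $b=\lceil q\log|W|\rceil+1$.

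A *state* $\omega$ consists of an element $w\in W$ and shares $a_{i,S}\in\mathbb F_2^b$, for $|S|=s$ and $i\in S$, such that
$$\sum_{i\in S}a_{i,S}=\beta_S(y_S(w))\quad\text{for every }S.\tag{9}$$
The involution $\sigma_i$ replaces $w$ by $\pi_iw$, and adds $\beta_S(y_S(w))+\beta_S(y_S(\pi_iw))$ to $a_{i,S}$ for every $S\ni i$. It preserves (9). Define
$$x_i(\omega)=\big(y_i(w),(a_{i,S})_{S\ni i}\big),\qquad e_i(\omega)=\big(x_i(\omega),y_i(w)\big).$$
Then $\sigma_i$ changes only the $i$th example, and it always changes that example's label.

Form a graph on the points $x_i(\omega)$ by joining $x_i(\omega)$ to $x_i(\sigma_i\omega)$. We call its edges *links*. For each link, fix a gadget edge that produces it, called its *witness*. Insert a midpoint into every link, and give each half length one. Let $\mathcal X_0$ be the resulting set, with the path metric truncated at $2K+2$. Points of different colors are at distance $2K+2$, and
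$$\log|\mathcal X_0|=O_K(n^s\log|W|).\tag{10}$$

Finally, let $h_\omega$ equal $y_i(w)$ on the ball of radius $2K+1$ about $x_i(\omega)$, for each $i$. Elsewhere, let it take a private label $*_\omega$.

**Lemma A.7.** *The class $\{h_\omega\}$ has DS dimension less than $s$.*

*Proof.* Projections of pseudo-cubes are pseudo-cubes, so suppose that the class has a pseudo-cube $F$ on exactly $s$ points. No private label occurs in $F$, because a neighbor in another coordinate would have to share it. Two points of the same color would then have equal labels throughout $F$, which is impossible. So the points are $(z_i)_{i\in S}$ for a set $S$ of $s$ colors, and $F$ consists of vertices of $\Gamma_S$.

Fix $v^0\in F$, realized by a state $\omega^0$. For each $i\in S$, let $E_i$ be the set of links used, wholly or in half, by a shortest path from $x_i(\omega^0)$ to $z_i$. Then $|E_i|\le K+1$. Let $\Theta$ consist of $v^0$ and the ends in $\Gamma_S$ of the witnesses of all these links. Thus $|\Theta|\le2(K+1)s+1$.

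Let $v\in F$ be realized by $\omega$. The point $x_i(\omega)$ is within distance $2K+1$ of $z_i$. So there is a walk from $x_i(\omega)$ to $x_i(\omega^0)$ with at most $2K+1$ links, of which at most $K$ lie outside $E_i$.

Sum the changes in $a_{i,S}$ along these walks, over all $i\in S$. By (9),
$$\beta_S(v)+\beta_S(v^0)=\sum_{\{u,u'\}}\big(\beta_S(u)+\beta_S(u')\big),$$
where the sum is over the witnesses of the traversed links, viewed in $\Gamma_S$. At most $q$ vertices occur in this identity. By the choice of $\beta_S$, each occurs an even number of times.

If $v\ne v^0$, then $v$ and $v^0$ are therefore the only vertices of odd degree in this multiset of witnesses. So the witnesses contain a path from $v$ to $v^0$. Stop this path when it first reaches $\Theta$. The stopped path uses no witness of a link in any $E_i$, so it has at most $K$ edges of each color. Lemma A.5 now contradicts (8). ∎

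**Proofs of Theorems 4.2 and 4.4(a).** Take $t=\lfloor N/(s-1)\rfloor$ copies of $\mathcal X_0$, numbered $1,\dots,t$. Let a hypothesis choose a state independently in each copy. Add a single point with a fixed label as copy $0$, to serve as $e_0$. A pseudo-cube projects to a pseudo-cube in each copy, so Lemma A.7 bounds the DS dimension by $N$.

Place points of distinct copies $a$ and $a'$ at distance $(2K+2)|a-a'|$. A ball of radius less than $4K+4$ has at most $3|\mathcal X_0|$ points. Any larger ball is covered by three balls of half its radius. So the doubling dimension is at most $\log(3|\mathcal X_0|)$.

For Theorem 4.2, take $K=1$, and let $\mathcal U(x)$ be the ball of radius $2$ about $x$. The examples of every state are robustly realizable, and $e_i(\omega)$ conflicts with $e_i(\sigma_i\omega)$. Lemma A.6 gives $m_{\rm rej}(\varepsilon)>nt/(16\varepsilon)$. We have $|\mathcal U(x)|\le|\mathcal X_0|$, and Lemma A.4 and (10) give $\log\log|\mathcal X_0|=O(n)$. So we may take $n=\Omega(\log\log M)$.

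For Theorem 4.4(a), take $r=1$ and $K=\lfloor\kappa/2\rfloor$. Distances are integers and $\kappa<2K+2$, so the examples are robustly realizable at radius $\kappa$. The examples $e_i(\omega)$ and $e_i(\sigma_i\omega)$ have different labels, and their unit balls share a midpoint. Lemma A.6 gives $m_{\rm tol}(\varepsilon)>nt/(16\varepsilon)$. By Lemma A.4 and (10), the doubling dimension stays at most $d$ for some

- $n=d^{\Omega(1)}$, when $K=0$;
- $n=\Omega(\log d)$, when $K=1$;
- $n=\Omega_K(\log d/\log\log d)$, when $K\ge2$. ∎

**Proof of Theorem 4.4(b).** Take $r=1/2$ and a gadget of depth $K=\lceil\kappa^2\rceil$, with edge set $E$. Fix $w_*\in W$. A state is a pair $(w,\phi)$, where $\phi\subseteq E$ has boundary $w+w_*$ modulo two. The involution $\sigma_i$ replaces $w$ by $\pi_iw$ and toggles the edge $\{w,\pi_iw\}$ in $\phi$.

Let $x_i(\omega)\in\mathbb R^E\times\mathbb R$ be the indicator vector of the color-$i$ edges of $\phi$, followed by the coordinate $2\kappa i$. Give it the label $y_i(w)$. Let $e_0$ be the origin, with a fixed new label. The balls of radius $\kappa/2$ about these $n+1$ points are disjoint. Let $h_\omega$ take the corresponding label on each ball, and a private label elsewhere.

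As in Lemma A.7, a pseudo-cube on $s\ge2$ points consists of patterns on a set $S$ of $s$ distinct colors. For any two states realizing its patterns and any $i\in S$, the two points $x_i$ are within distance $\kappa$. So the two edge sets differ in at most $K$ edges of each color in $S$.

Edges with colors outside $S$ do not change $y_S$. By the boundary condition, the differing edges with colors in $S$ therefore contain a path between the two patterns in $\Gamma_S$. Lemma A.5 with $|\Theta|=1$ gives $2^s\le2s+1$, so the DS dimension is at most two.

Finally, $x_i(\omega)$ and $x_i(\sigma_i\omega)$ are at distance $1=2r$ and have different labels. Lemma A.6 gives $m_{\rm tol}(\varepsilon)>n/(16\varepsilon)$. The construction fits in any dimension $d\ge n|W|$. By Lemma A.4, we may take $n=\Omega_\kappa(\log\log d/\log\log\log d)$. ∎

## B Limitations

The results concern realizable distributions and symmetric perturbations. The learner is not computationally efficient, and its constants are large. The upper bounds contain an additive term $(N/\varepsilon)\log(1/\varepsilon)$ that our lower bounds do not match.

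For tolerance, a factor $\log\log d$ separates the bounds when $\kappa\ge4$, and Theorem 4.3 does not cover $\kappa=2$ exactly. The matching lower bounds use general doubling metrics. In Euclidean space with fixed $\kappa>2$, we show only that the dependence lies between $\log\log d/\log\log\log d$ and $\log d$.
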